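# The Cost of the Forcing Sequence Strategy in Bound-Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the forcing sequence strategy, an active-set method may relax constraints at its $k$th major iterate only if the reduced gradient there has norm at most $\eta_k\|g(x_0)\|$. We study the cost of this test on smooth convex problems with bounds, in unrestricted dimension. The methods considered are deterministic and first order. They vary only the variables they have freed, and they never free a variable for the first time while its multiplier is positive. They need not be descent methods.

Fix the Lipschitz constant, a bound on the distance to a solution, and $\|g(x_0)\|$. For $\eta_k=k^{-p}$, the best such method reaches accuracy $\varepsilon$ in $\Theta(\varepsilon^{-1/2})$ evaluations in the worst case if $p\le 3/2$, and in $\Theta(\varepsilon^{-(2p-1)/4})$ if $p>3/2$. If $\|g(x_0)\|$ may be arbitrarily small, no sequence $\eta_k\to0$ permits the optimal order $\varepsilon^{-1/2}$.

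## 1. Introduction

We are concerned with the bound-constrained convex program

$$\textbf{BCP}\qquad \text{Minimize } f(x)\quad\text{subject to}\quad l\le x\le u, \tag{1}$$

where $f:R^n\to R$ is convex and its gradient $g$ is Lipschitz continuous. We assume $l<u$ and allow infinite bounds.

Dembo and Sahi [6] describe a feasible direction method as a succession of major iterations. Each consists of one step that may drop constraints, followed by steps that may not. A relaxation rule decides when the next major iteration can begin. The first of their two rules is the **forcing sequence strategy**, which they credit to Dembo. It waits until

$$\|\text{reduced gradient}\|\le \eta_k\|g(x_0)\|, \tag{2}$$

for a prescribed sequence $\eta_k\to0$. Their convergence theory treats all such sequences alike, and they regard the work that the rule demands as slight.

We ask how far this theory can be strengthened to a guarantee of efficiency. Without the test (2), $\Theta(\varepsilon^{-1/2})$ evaluations of $f$ and $g$ are necessary and sufficient for accuracy $\varepsilon$ [2, 15, 16]. We keep the test, together with the usual rule that a bound with a positive multiplier stays in force. Directions and steplengths are arbitrary, and any number of eligible bounds may be dropped at once.

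For deterministic first-order methods in unrestricted dimension, with the problem constants fixed, the dividing line is $\eta_k=k^{-3/2}$. That sequence is compatible with the optimal order, and no sequence $\eta_k=o(k^{-3/2})$ is. Beyond the line we find the exact order for every power $k^{-p}$. For instance, $\eta_k=k^{-2}$ costs $\Theta(\varepsilon^{-3/4})$. For $p>5/2$ every method in the class has a worse guarantee than the $O(\varepsilon^{-1})$ of plain gradient projection.

The main result is the lower bound of Section 3. Section 4 matches it with an accelerated method that obeys both rules but does not enforce descent.

## 2. Background and Notation

All norms are Euclidean, and $a_+=\max\{a,0\}$. The optimal value is $f^*$. A feasible point $x$ is **$\varepsilon$-optimal** if $f(x)-f^*\le\varepsilon$. An **evaluation** at $x$ returns $f(x)$ and $g(x)$.

**Definition 2.1 (The class $\mathcal P(L,R,G)$)**

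*For positive $L,R,G$, this class consists of all problems BCP, in any dimension and with a feasible starting point $x_0$, such that $g$ is $L$-Lipschitz, some solution lies within distance $R$ of $x_0$, and $\|g(x_0)\|=G$.*

**Definition 2.2 (Reduced gradient and multipliers)**

*The **reduced gradient** at a feasible point $x$ consists of the components $g_i(x)$ with $l_i<x_i<u_i$. The **multiplier** of variable $i$ is $g_i(x)$ if $x_i=l_i$, and $-g_i(x)$ if $x_i=u_i$.*

**Definition 2.3 (Forcing methods)**

*Let $\eta_1,\eta_2,\dots$ be positive. A **forcing method** maintains a growing set of **open** variables, initially those strictly between their bounds at $x_0$. It evaluates at $x_0$ and then, for $k=0,1,\dots$, proceeds as follows.*

1. *It may open any variables whose multipliers at $x_k$ are nonpositive.*
2. *It evaluates at one or more points that differ from $x_0$ only in open variables. The last of these, $x_{k+1}$, must be feasible and have a reduced gradient of norm at most $\eta_{k+1}\|g(x_0)\|$.*

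*It may stop at any time and return a feasible point that differs from $x_0$ only in open variables. Its choices are deterministic and depend on $f$ only through the evaluations made. It may know $L,R,G$ and $\varepsilon$.*

**Remark 2.1**

The definition is generous. An open variable may return to a bound and leave it again freely, trial points may be infeasible, and descent is not required.

It therefore covers the deterministic first-order algorithms in Framework #1 of [6] that use (2), evaluate along their search paths, and drop no bound with a positive multiplier. Projected gradient relaxing steps meet this last condition. So does the multiplier dropping rule of [6], with the multipliers of Definition 2.2. Some condition of this kind is needed, since otherwise every variable could be opened at $x_0$.

**Definition 2.4 (Complexity)**

*$T_\eta(\varepsilon;L,R,G)$ is the least $T$ such that some forcing method returns an $\varepsilon$-optimal point within $T$ evaluations on every problem in $\mathcal P(L,R,G)$.*

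## 3. A Lower Bound for All Forcing Methods

Our example has a long queue of bounded variables, most of which must be opened. Only a short stretch of the queue is visible at any time. Each bounded variable has a chain of free variables attached to it, and the chain cannot be explored until the variable is visible. A method can spend evaluations exploring these chains. If it does not, the test (2) lets it open only a few variables at a time.

Fix integers $K,T\ge1$ and put

$$N=\lceil T/K\rceil,\qquad M=8KT,\qquad \sigma=\frac1{8M^2N},\qquad h_i=M+1-i\quad(1\le i\le M).$$

Let $\beta\ge0$, and let $\mu$ satisfy

$$0\le\mu\le\min\Big\{\frac1{2N^2},\ \frac1{2048K^2}\Big\}. \tag{3}$$

The variables are $x=(z,\zeta,\xi)\in R^M\times R\times R^{MN+T}$. The constraints are $z\ge0$ and $\zeta\ge0$, and the starting point is $x_0=0$. The scalar $\zeta$ serves only to adjust $\|g(x_0)\|$.

Orthonormal vectors $q_{ij}\in R^{MN+T}$, for $1\le i\le M$ and $1\le j\le N$, will be chosen later. With an auxiliary scalar $\lambda$, write

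$$y_{ij}=q_{ij}^\top\xi,\qquad s_i=h_i-z_i-\lambda,\qquad b_i=\big(s_i-y_{i1}/\sqrt N\big)_+,$$

$$E_i=\tfrac12(s_i)_+^2+\tfrac12b_i^2+\tfrac12\sum_{j=1}^{N-1}(y_{ij}-y_{i,j+1})^2.$$

Define

$$F(x,\lambda)=\tfrac12T^2\lambda+\sum_{i=1}^M(E_i+\sigma z_i)+\beta\zeta+\tfrac\mu2\|x\|^2,\qquad f(x)=\min_{\lambda\ge0}F(x,\lambda). \tag{4}$$

The minimum is attained. We call the least minimizer $\lambda(x)$ the **level** at $x$, and evaluate $s_i$ and $b_i$ at that level.

**Lemma 3.1 (Properties of the example)**

(a) *$f-\frac\mu2\|\cdot\|^2$ is convex, $g(x)=\nabla_xF(x,\lambda(x))$, and $g$ is $8$-Lipschitz.*

(b) *At any $x$, at most $T$ indices satisfy both $z_i=0$ and $h_i>\lambda(x)$.*

(c) *There is a solution of norm at most $M^{3/2}$, and $f^*\le KT^3/4$.*

(d) *If $x$ is feasible and at most $5KT$ of the $z_i$ are nonzero, then $f(x)\ge KT^3/2$.*

(e) *$\|g(0)\|^2=\beta^2+\gamma^2$, where $0\le\gamma\le4T^{3/2}$ and $\gamma$ depends on neither $\beta$ nor the $q_{ij}$.*

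**Proof:**

(a) The function $F-\frac\mu2\|x\|^2$ is jointly convex, and minimization over $\lambda$ preserves convexity. For fixed $\lambda$, $F$ is continuously differentiable and piecewise quadratic. Its second derivative along $\Delta x$ is at most

$$3\|\Delta z\|^2+6\|\Delta\xi\|^2+\mu\|\Delta x\|^2\le8\|\Delta x\|^2.$$

Hence, for all $x$ and $x'$,

$$f(x')\le F(x',\lambda(x))\le f(x)+\nabla_xF(x,\lambda(x))^\top(x'-x)+4\|x'-x\|^2.$$

A convex function with such a majorant at every point is differentiable, with the stated gradient and Lipschitz constant.

(b) At the level we have $\partial F/\partial\lambda\ge0$, so $\sum_i(s_i)_+\le T^2/2$. For the indices in question the $s_i$ are positive and differ by nonzero integers. Any $T+1$ of them would sum to more than $T(T+1)/2$.

(c) First let $\mu=0$. Define $\bar x$ by $z_i=h_i-\sigma$, $\zeta=0$ and $\xi=\sigma\sqrt N\sum_{i,j} q_{ij}$. At $(\bar x,0)$ we have $s_i=\sigma$ and $b_i=0$. The derivatives of $F$ in $z$ and $\xi$ vanish there, and those in $\zeta$ and $\lambda$ are nonnegative. So $\bar x$ is a solution, and

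$$f(\bar x)\le\sigma\sum_ih_i\le\tfrac18,\qquad \|\bar x\|^2\le\sum_ih_i^2+1\le M^3.$$

Adding $\frac\mu2\|x\|^2$ gives a problem with a solution of norm at most $\|\bar x\|$. Its optimal value is at most $\frac18+\frac\mu2M^3\le KT^3/4$, by (3).

(d) Every term of $F$ is nonnegative at a feasible point. If $\lambda\ge KT$, the first term is at least $KT^3/2$. Otherwise, at least $KT$ indices $i\le6KT$ have $z_i=0$, and each of them has $s_i>KT$. Together they contribute at least $(KT)^3/2$.

(e) At $x=0$ we have $b_i=(s_i)_+$. By (b), $s_{T+1}\le0$. So at most $T$ of the $b_i$ are nonzero, and none exceeds $T$. The gradient has component $\beta$ in $\zeta$, components $\sigma-2b_i$ in $z_i$, and components $-b_i/\sqrt N$ along $q_{i1}$. Thus $\gamma\le\sigma\sqrt M+\sqrt5\,T^{3/2}\le4T^{3/2}$.

Q.E.D.

When $z_i=0$, the multiplier of $z_i$ is

$$\sigma-(s_i)_+-b_i. \tag{5}$$

The next lemma is the source of the exponent $3/2$.

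**Lemma 3.2 (Small reduced gradient ⇒ few variables with unfinished chains can be opened)**

*Let $x$ be feasible, with a reduced gradient of norm at most $\tau$. Let $I$ be the set of indices with $z_i=0$, $y_{iN}=0$ and a nonpositive multiplier. Then*

$$|I|\le1+6(N\tau)^{2/3}.$$

**Proof:**

Fix $i\in I$. Write $y=(y_{i1},\dots,y_{iN})$, and let $e\in R^N$ be the gradient of $E_i$ with respect to $y$. Summing its components gives

$$\sum_{j=1}^Ne_j=-\frac{b_i}{\sqrt N},\qquad \sum_{j'>j}e_{j'}=y_{j+1}-y_j\quad(1\le j<N).$$

Each of these sums is at most $\sqrt N\|e\|$ in absolute value. Since $y_N=0$,

$$b_i\le N\|e\|,\qquad |y_j|\le N^{3/2}\|e\|,\qquad\|y\|\le N^2\|e\|.$$

If $b_i>0$, then $s_i=b_i+y_1/\sqrt N$. If $b_i=0$, then (5) gives $0<s_i\le y_1/\sqrt N$. In both cases $|s_i|\le2N\|e\|$.

The components of $g(x)$ along $q_{i1},\dots,q_{iN}$ form the vector $e+\mu y$. Its norm is at least $\|e\|/2$, by (3). Therefore

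$$|h_i-\lambda(x)|=|s_i|\le4N\|e+\mu y\|.$$

The variables $\xi$ are free and the $q_{ij}$ are orthonormal. Summing squares over $I$ yields

$$\sum_{i\in I}(h_i-\lambda(x))^2\le16N^2\tau^2.$$

The squared distances of $d\ge1$ distinct integers from any real number sum to at least $(d^3-d)/12\ge(d-1)^3/12$. Hence $(|I|-1)^3\le192N^2\tau^2$, and $192<6^3$.

Q.E.D.

We now choose the $q_{ij}$ by the standard resisting oracle argument [4, 15]. Let $x^{(t)}$ be the point of the $t$th evaluation. Let $t_i$ be the first $t$ with $h_i>\lambda(x^{(t)})$, or $\infty$ if there is none.

**Lemma 3.3 (Each chain is revealed one link at a time)**

*For any forcing method, the $q_{ij}$ can be chosen so that, throughout the first $T$ evaluations and the openings that follow them,*

(a) *$y_{ij}=0$ at $x^{(t)}$ whenever $t<t_i+j$;*

(b) *$z_i$ is not opened until evaluation $t_i$ has been made.*

**Proof:**

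We argue by induction on $t$. Before evaluation $t$, exactly the vectors $q_{ij}$ with $t_i+j\le t$ have been fixed. All the others will be chosen orthogonal to $\xi^{(1)},\dots,\xi^{(t)}$, which gives (a). This commitment determines every $y_{ij}$ at $x^{(t)}$. It therefore determines the level, the value of $f$, and the indices with $t_i=t$.

Suppose $t_i>t$. Then $z_i=0$ by induction, all the $y_{ij}$ vanish, and $s_i\le0$. So $E_i$ has zero gradient. By (5) the multiplier of $z_i$ is $\sigma>0$, and $z_i$ cannot be opened at this point. This preserves (b).

Suppose $t_i\le t$. If $t_i+j>t+1$, then $j\ge2$, and $y_{ij}$ and its neighbors in the chain vanish. Hence $\partial E_i/\partial y_{ij}=0$.

To determine $g(x^{(t)})$ it is thus enough to fix the $q_{ij}$ with $t_i+j=t+1$. We take them orthonormal, and orthogonal to $\xi^{(1)},\dots,\xi^{(t)}$ and to the vectors already fixed. The dimension $MN+T$ leaves room for this. After the last evaluation we fix the remaining vectors in the same way. All the answers given agree with the resulting function (4).

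Q.E.D.

**Theorem 3.1 (Lower bound)**

*Let $K\ge1$ be an integer with $\varepsilon<LR^2/(128K)^2$ and $G\ge LRK^{-3/2}$. Suppose a forcing method returns an $\varepsilon$-optimal point within $T$ evaluations on every problem in $\mathcal P(L,R,G)$. Then $T>K$ and*

$$T\,\Big(\sum_{k=K+1}^{T}\eta_k^{2/3}\Big)^{3/2}\ \ge\ \frac{K\,LR}{6000\,G}. \tag{6}$$

*If $T\le32K^2$, the same conclusions hold when the method is only required to succeed on the problems that are strongly convex with modulus $L/(128K)^2$.*

**Proof:**

Rescaling $x$ and $f$ leaves $LR^2/\varepsilon$, $LR/G$ and the test (2) unchanged. We may therefore assume $L=8$ and $R=M^{3/2}$. Then

$$\varepsilon<KT^3/4,\qquad G\ge8(8T)^{3/2},\qquad (LR)^{2/3}=32KT.$$

Take $\mu=0$ for the first assertion. For the second take $\mu=L/(128K)^2=1/(2048K^2)$, which satisfies (3) because $N\le32K$. By Lemma 3.1(e) we can choose $\beta$ so that $\|g(0)\|=G$. Choose the $q_{ij}$ as in Lemma 3.3.

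The resulting problem is in the required class. By Lemma 3.1(c) and (d), **the method must open more than $5KT$ of the variables $z_i$.**

Say that $i$ is **waiting** at evaluation $t$ if $t_i\le t$ and $z_i$ is not yet open when that evaluation is made. Among the first $t$ evaluations, take one with the lowest level. At that point every index waiting at evaluation $t$ has $z_i=0$ and $h_i$ above the level. By Lemma 3.1(b), at most $T$ indices are waiting at any evaluation.

By Lemma 3.3(b), a variable $z_i$ opened at $x_k$ is waiting when $x_k$ is evaluated. We count the opened variables in three groups.

1. **Those opened at $x_0,\dots,x_K$.** There are at most $(K+1)T\le2KT$ of these.
2. **Those that waited at more than $N$ evaluations.** There are at most $T$ evaluations, with at most $T$ indices waiting at each. This group has at most $T^2/N\le KT$ members.
3. **The rest.** Each is opened at some $x_k=x^{(t)}$ with $K<k\le T$ and $t<t_i+N$. Lemma 3.3(a) gives $y_{iN}=0$ there. By Lemma 3.2, at most $1+6(N\eta_kG)^{2/3}$ of them are opened at $x_k$.

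Adding the three counts, we obtain

$$5KT<4KT+6(NG)^{2/3}\sum_{k=K+1}^T\eta_k^{2/3}.$$

The sum cannot be empty, so $T>K$ and $N\le2T/K$. Substituting $KT=(LR)^{2/3}/32$ gives

$$N\Big(\sum_{k=K+1}^T\eta_k^{2/3}\Big)^{3/2}>\frac{LR}{192^{3/2}\,G}.$$

Since $2\cdot192^{3/2}<6000$, (6) follows.

Q.E.D.

**Remark 3.1**

For $T\ge K$ the example has $O(T^2)$ variables. Its infinite bounds are not needed against descent methods. Take any $\mu>0$ allowed by (3). Descent then gives $\|x_k\|^2\le2f(0)/\mu$, a quantity independent of the $q_{ij}$. Sufficiently distant finite bounds are inactive at every $x_k$, and the proof is unchanged.

## 4. A Method That Attains the Bound

We use an accelerated proximal point method in the open variables and a gradient step in the others. The proximal parameter is increased until (2) holds.

Translate and reflect coordinates so that $x_0=0$ and each variable that is not initially open has lower bound $0$. For a set $S$ of open variables, let $R^S$ be the vectors supported on $S$, and let $X_S$ be the feasible ones. Normal cones to $X_S$ are taken within $R^S$, and $g_S$ denotes the part of $g$ in $R^S$.

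We rely on one published result, the bound of Lee, Park and Ryu [12] for FISTA followed by FISTA-G. For a box it reads as follows.

> There is an absolute constant $C_0$ with this property. Let $\varphi$ be convex with an $L'$-Lipschitz gradient, and let $\hat x$ minimize $\varphi$ over a box $Y$. From any starting point $c$, and for any integer $j\ge1$, $O(j)$ gradient evaluations yield $x\in Y$ and $e\in\nabla\varphi(x)+N_Y(x)$ with $\|e\|\le C_0L'\|c-\hat x\|/j^2$.

Here $N_Y$ is the normal cone. The shortest such $e$ is found from one final evaluation at $x$.

**Lemma 4.1 (Cost of passing the test)**

*Given $c\in R^S$ and $\tau>0$, one can compute $\alpha\ge1/L$, $x\in X_S$ and $r\in g_S(x)+N_{X_S}(x)$ such that*

$$\|r\|\le\tau,\qquad r^\top(c-x)\ge\frac{\|r\|^2}{2L}+\frac{\alpha\|r\|^2}3, \tag{7}$$

*and either $\alpha=1/L$ or $\|r\|\ge\tau/7$. This takes $O(\sqrt{L\alpha})$ evaluations, all in $R^S$, the last of them at $x$.*

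**Proof:**

For $\alpha\ge1/L$, let $\hat x$ minimize $\varphi=f+\|\cdot-c\|^2/(2\alpha)$ over $X_S$, and put $\rho(\alpha)=\|\hat x-c\|$. Adding the optimality inequalities for two values of $\alpha$ shows that $\rho$ is nondecreasing. Comparison with the point $0$ gives

$$\rho(\alpha)^2\le\|c\|^2+2\alpha(f(0)-f^*),$$

so $\rho(\alpha)/\alpha\to0$ as $\alpha\to\infty$.

Apply the cited result in $R^S$ with $L'=2L$. In $O(\sqrt{L\alpha})$ evaluations it gives $x$ and $e$ with $\alpha\|e\|\le\rho(\alpha)/8$. By strong convexity, $\|x-\hat x\|\le\alpha\|e\|$.

Set $r=e+(c-x)/\alpha$, which lies in $g_S(x)+N_{X_S}(x)$. Then

$$\tfrac34\rho(\alpha)\le\alpha\|r\|\le\tfrac54\rho(\alpha). \tag{8}$$

In particular $\|e\|\le\|r\|/6$, and so

$$r^\top(c-x)=\alpha\, r^\top(r-e)\ge\tfrac56\alpha\|r\|^2.$$

This implies the second inequality in (7).

Now try $\alpha=1/L,\,4/L,\,16/L,\dots$ until $\|r\|\le\tau$. The search ends by (8), and its total cost is within a constant factor of the cost of the last trial. If $\alpha>1/L$, the preceding trial failed. Then (8) gives

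$$\tau<\frac{5\rho(\alpha/4)}\alpha\le\frac{5\rho(\alpha)}\alpha\le\frac{20}3\|r\|.$$

Q.E.D.

Put $a_k=k/(2L)$ and $A_k=k(k+1)/(4L)$. Then $A_k=A_{k-1}+a_k$ and $a_k^2\le A_k/L$.

**Accelerated Forcing Method**

> **START** with $w_0=v_0=0$, and let $S$ be the set of initially open variables.
>
> **FOR** $k=1,\dots,\bar K$:
>
> 1. Set $c_k=(A_{k-1}w_{k-1}+a_kv_{k-1})/A_k$.
> 2. Apply Lemma 4.1 with $c=c_k$ and $\tau=\eta_kG$, obtaining $\alpha_k$, $x_k$ and $r_k$.
> 3. Let $d_k$ vanish on $S$, with $(d_k)_i=\min\{u_i,\,(-g_i(x_k))_+/L\}$ for $i\notin S$.
> 4. Add the support of $d_k$ to $S$.
> 5. Set $w_k=x_k+d_k$ and $v_k=v_{k-1}-a_k(r_k-Ld_k)$.
>
> **RETURN** $w_{\bar K}$.

**Theorem 4.1 (Upper bound)**

*Let $\bar K=\lceil\sqrt{2LR^2/\varepsilon}\,\rceil$. The method above is a forcing method, and on $\mathcal P(L,R,G)$ it returns an $\varepsilon$-optimal point. With an absolute constant $C$, the number of evaluations is at most*

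$$C\bigg(\bar K+\frac{LR}G\Big(\sum_{k=1}^{\bar K}\frac1{k^2\eta_k^2}\Big)^{1/2}\bigg). \tag{9}$$

**Proof:**

By induction, $c_k$ is supported on the open variables. The reduced gradient at $x_k$ is a subvector of $r_k$, so the test holds there. Step 4 opens only variables with negative multipliers, and $w_k$ is feasible. Hence Definition 2.3 is satisfied.

Fix $k$, let $S$ be the set in use at step 2, and let $x'$ be feasible. Put $\tilde g=g(x_k)-g_S(x_k)$. The normal cone inclusion for $r_k$ and the projection defining $d_k$ give

$$g_S(x_k)^\top(x'-x_k)\ge r_k^\top(x'-x_k),\qquad \tilde g^\top(x'-d_k)\ge-Ld_k^\top(x'-d_k).$$

Convexity and smoothness give

$$f(x')\ge f(x_k)+g(x_k)^\top(x'-x_k),\qquad f(w_k)\le f(x_k)+\tilde g^\top d_k+\tfrac L2\|d_k\|^2.$$

The vectors $x_k$, $c_k$ and $r_k$ are supported on $S$, while $\tilde g$ and $d_k$ vanish on $S$. Write $m_k=r_k-Ld_k$. Combining the four inequalities with (7), we find

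$$f(x')\ge f(w_k)+m_k^\top(x'-c_k)+\frac{\|m_k\|^2}{2L}+\frac{\alpha_k\|r_k\|^2}3. \tag{10}$$

Let $x^*$ be a solution with $\|x^*\|\le R$, and define

$$V_k=A_k\big(f(w_k)-f^*\big)+\tfrac12\|v_k-x^*\|^2.$$

Add $A_{k-1}$ times (10) at $x'=w_{k-1}$ to $a_k$ times (10) at $x'=x^*$. The linear terms sum to

$$a_km_k^\top(x^*-v_{k-1})=\tfrac12\|v_k-x^*\|^2-\tfrac12\|v_{k-1}-x^*\|^2-\tfrac12a_k^2\|m_k\|^2.$$

Since $a_k^2\le A_k/L$, it follows that $V_k+\frac13A_k\alpha_k\|r_k\|^2\le V_{k-1}$. As $V_0\le R^2/2$,

$$f(w_{\bar K})-f^*\le\frac{2LR^2}{\bar K^2}\le\varepsilon,\qquad\sum_{k=1}^{\bar K}k^2\alpha_k\|r_k\|^2\le6LR^2.$$

The iterations with $\alpha_k=1/L$ cost $O(\bar K)$ evaluations in all. On the set $J$ of remaining iterations, $\|r_k\|\ge\eta_kG/7$. By the Cauchy-Schwarz inequality,

$$\sum_{k\in J}\sqrt{L\alpha_k}\le\Big(L\sum_{k\in J}k^2\alpha_k\|r_k\|^2\Big)^{1/2}\Big(\sum_{k\in J}\frac{49}{k^2\eta_k^2G^2}\Big)^{1/2}.$$

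This proves (9).

Q.E.D.

We can now compare the two bounds.

**Theorem 4.2 (The threshold is 3/2)**

*Fix $L,R,G$, write $T_\eta(\varepsilon)=T_\eta(\varepsilon;L,R,G)$, and let $\varepsilon\to0$. Implied constants may depend on $L,R,G$ and the sequence $\eta$.*

(a) *If $\inf_kk^{3/2}\eta_k>0$, then $T_\eta(\varepsilon)=\Theta(\varepsilon^{-1/2})$.*

(b) *If $k^{3/2}\eta_k\to0$, then $\varepsilon^{1/2}\,T_\eta(\varepsilon)\to\infty$.*

(c) *If $\eta_k=k^{-p}$ with $p>3/2$, then $T_\eta(\varepsilon)=\Theta(\varepsilon^{-(2p-1)/4})$.*

(d) *If $\eta_k=\theta^k$ with $0<\theta<1$, then $\log T_\eta(\varepsilon)=\Theta(\varepsilon^{-1/2})$.*

**Proof:**

Take $K=\lfloor\sqrt{LR^2/\varepsilon}/129\rfloor$ and $T=T_\eta(\varepsilon)$. Theorem 3.1 applies for small $\varepsilon$. Both $K$ and $\bar K$ are of order $\varepsilon^{-1/2}$.

(a) We have $T>K$, and the sum in (9) is $O(\bar K^2)$.

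(b) Suppose $T/K$ stayed bounded along some sequence $\varepsilon\to0$. The sum in (6) would have $O(K)$ terms, each uniformly $o(1/K)$. The left side of (6) would then be $o(K)$, which is impossible.

(c) The sum in (6) is $O(K^{1-2p/3})$, so $T=\Omega(K^{p-1/2})$. The sum in (9) is at most $\bar K^{2p-1}$, so $T=O(\bar K^{p-1/2})$.

(d) By (6), $T=\Omega(\theta^{-K})$. By (9), $T=O(\theta^{-\bar K})$.

Q.E.D.

The test (2) is scaled by the initial gradient, and in our example that gradient can be small. If it is not held fixed, even slowly decreasing sequences lose the optimal order.

**Proposition 4.1 (No forcing sequence is optimal uniformly in $G$)**

*Fix $L$ and $R$. For every positive sequence $\eta_k\to0$,*

$$\varepsilon^{1/2}\sup_{G>0}T_\eta(\varepsilon;L,R,G)\to\infty\qquad\text{as }\varepsilon\to0.$$

**Proof:**

Take $K$ as in the preceding proof, $G=LRK^{-3/2}$, and $\bar\eta=\sup_{k>K}\eta_k$. The sum in (6) is at most $T\bar\eta^{2/3}$. Hence $T/K\ge(6000\,\bar\eta)^{-2/5}$, which tends to infinity.

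Q.E.D.

**Proposition 4.2 (Strongly convex problems)**

*Fix $L,R,G$, and let $\eta_k=k^{-p}$ with $p>3/2$. Put $\kappa=(128K)^2$ and $\varepsilon=LR^2/(2\kappa)$, where $K\to\infty$ through the integers. On the problems in $\mathcal P(L,R,G)$ with strong convexity modulus $L/\kappa$, every forcing method needs*

$$\Omega\big(\min\{\kappa,\ \kappa^{(2p-1)/4}\}\big)$$

*evaluations in the worst case to return an $\varepsilon$-optimal point.*

**Proof:**

Either $T>32K^2=\kappa/512$, or (6) holds by the second assertion of Theorem 3.1. In the latter case $T=\Omega(K^{p-1/2})$, as in Theorem 4.2(c).

Q.E.D.

Without the test, $O(\sqrt\kappa)$ evaluations suffice for this accuracy [2]. For $p\ge5/2$ the benefit of acceleration is therefore lost entirely.

## 5. Relationship to Other Results

**Lower bounds for small gradients.** Reducing the gradient of a smooth convex function to norm $\tau$ requires $\Omega(\sqrt{LR/\tau})$ evaluations from distance $R$ [14]. From an objective gap $\Delta$ it requires $\Omega(\sqrt{L\Delta}/\tau)$ [5]. Both bounds are attained [11, 12].

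These are the closest earlier results we know of. One can apply them here by placing such an instance beside an independent problem that forces $K$ relaxations. The bound in terms of $R$ then gives only $\Omega(\varepsilon^{-1/2}+\varepsilon^{-p/4})$, which shows no loss until $p>2$. Theorem 3.1 gives a larger exponent for every $p>3/2$, because the cost of the test is paid repeatedly.

**Sources of the construction.** The chain with a weak first link in $E_i$ is adapted from the variant of Nesterov's function [16] used by Carmon, Duchi, Hinder and Sidford [5]. Minimizing over the level produces a smoothed maximum, in the spirit of Guzmán and Nemirovski [9]. The new elements are the coupling of the two, Lemma 3.2, and the count of waiting variables.

**Sources of the method.** Section 4 builds on the accelerated proximal point methods of Güler [8] and of Monteiro and Svaiter [13]. It is known that the smallest gradient among the first $k$ iterates of an accelerated method is $O(k^{-3/2})$ [13, 18]. Theorem 4.2 shows that no forcing method can meet a schedule $o(k^{-3/2})$ and remain optimal. This is so even though a single gradient of size $O(k^{-2})$ can be found in $k$ evaluations [12].

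**Prescribed errors.** Schmidt, Le Roux and Bach [17] show that accelerated proximal gradient methods keep their rate when the gradient errors are $O(k^{-2-\delta})$. It is tempting to use the same schedule in (2). Theorem 4.2(c) shows that doing so raises the exponent of $1/\varepsilon$ above $3/4$.

**Other work on active-set methods.** Disser and Mosis [7] and Bach, Disser, Huiberts and Mosis [1] prove exponential iteration bounds that hold for every pivot rule. They treat nonconvex problems and methods that change one constraint at a time. Birgin and Martínez [3] give upper complexity bounds for active-set methods. Those methods, like that of Hager and Zhang [10], leave a face by comparing two measures of stationarity at the current point. Our lower bound does not cover such tests.

## 6. Summary and Conclusions

Forcing sequences that the convergence theory of [6] treats alike differ greatly in the efficiency they permit. Table 6.1 lists the results for the methods of Definition 2.3. No choice of directions, steplengths or number of dropped bounds within that class improves any entry.

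**Table 6.1 Worst-Case Evaluations of the Best Forcing Method ($L$ and $R$ fixed, dimension unrestricted)**

| Forcing sequence | Initial gradient norm | Evaluations |
|---|---|---|
| $k^{-p}$, $0<p\le3/2$ | fixed | $\Theta(\varepsilon^{-1/2})$ |
| $o(k^{-3/2})$ | fixed | $\omega(\varepsilon^{-1/2})$ |
| $k^{-p}$, $p>3/2$ | fixed | $\Theta(\varepsilon^{-(2p-1)/4})$ |
| $\theta^k$, $0<\theta<1$ | fixed | $\exp\Theta(\varepsilon^{-1/2})$ |
| any $\eta_k\to0$ | unrestricted | $\omega(\varepsilon^{-1/2})$ |

The lower bounds apply in particular to the feasible descent algorithms of Remark 2.1. The matching method may evaluate at infeasible points and does not enforce the Goldstein-Armijo conditions. We have not shown that the upper bounds survive when feasibility and those conditions are imposed at every step. We have also not treated randomized methods.
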